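# ON THE ADMISSIBILITY OF R-ESTIMATORS OF MULTIVARIATE LOCATION WHEN THE ERROR DISTRIBUTION IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Summary.** Sen and Saleh showed that shrinkage reduces the local asymptotic risk of R-estimators in three or more dimensions. We consider the exact risk, with the diagonally symmetric error distribution unknown. For nonnegative nondecreasing scores, the coordinatewise R-estimator is shown to be admissible among all estimators, in every dimension and for every sample size, provided that an interval of solutions of the rank equation is resolved in favor of the point nearest the midrange. This proviso is vacuous when no signed sum of the scores vanishes. That case includes the usual vector of medians for every $n$ and the usual Hodges–Lehmann estimator for $n\equiv1,2\pmod 4$. The result holds for every positive definite quadratic loss and many other losses. It remains true when the errors are restricted to symmetric finite normal mixtures with independent coordinates. A parallel theorem is proved for two-sample R-estimators whose rank statistic cannot vanish.

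*AMS Subject Classification:* 62C15, 62G05, 62H12.

*Key Words & Phrases:* Admissibility, Baire category, diagonal symmetry, Hodges–Lehmann estimator, R-estimators, sample median, Stein effect.

## 1. Introduction

In three or more dimensions, the usual estimator of a normal mean can be improved at every parameter value (Stein, 1956; James and Stein, 1961). Brown (1966) showed that this is typical of location problems with a known error distribution. Sen and Saleh (Mimeo Series No. 1437) took up the question for rank (R-) estimators, which are intended for an unknown symmetric error distribution. They constructed shrinkage R-estimators and obtained an improvement in the limiting risk under local alternatives, for a fixed regular error distribution and as a truncation constant tends to zero. Their analysis leaves open the counterpart of Stein's own question: can an R-estimator be dominated, at a given sample size, over the model for which it was designed? The purpose of this paper is to show that it cannot, subject to a convention for non-unique solutions of the rank equation.

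Let $X$ be the $n\times p$ matrix with rows

$$X_i=\theta+e_i,\qquad i=1,\dots,n,\quad \theta\in\mathbb R^p. \tag{1.1}$$

The $e_i$ are independent with a common law $F$ which is diagonally symmetric, that is, $e_i$ and $-e_i$ have the same law. Estimators are Borel measurable and may be randomized. The risk of $\delta$ is

$$\rho(\delta;\theta,F)=E_{\theta,F}\,L(\delta(X)-\theta). \tag{1.2}$$

Write $|z|=\sum_j|z_j|$. We assume that $L$ is continuous and that, for some finite $q>0$,

$$L(0)=0,\qquad \inf_{|z|\ge r}L(z)>0\ \text{ for all } r>0,\qquad \sup_z \frac{L(z)}{1+|z|^q}<\infty. \tag{1.3}$$

The loss $nz'Qz$ of Sen and Saleh, with $Q$ positive definite, is one example. Neither convexity nor symmetry of $L$ is needed.

Our main result, Theorem 4.1, says that an estimator which is nowhere worse than the R-estimator (2.3) must coincide with it almost surely. Hence that estimator is admissible for all $n$ and $p$. This holds over all diagonally symmetric laws, over the continuous ones, and over the absolutely continuous ones. The theorem includes the ordinary vector of medians for all $n$, and the ordinary vector of Hodges–Lehmann (1963) estimators for $n\equiv1,2\pmod4$. For other $n$, it covers the Hodges–Lehmann estimator with a specified choice between the two middle Walsh averages. It does not cover their mean.

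The closest earlier work known to us uses the stepwise Bayes method (see Brown, 1981). Gutmann (1982) showed that Stein's paradox cannot occur on finite sample spaces. Cohen and Kuo (1985) and Meeden, Ghosh and Vardeman (1985) obtained admissible nonparametric estimators by reduction to multinomial problems. Brown (1988) studied the empirical distribution function and the sample median under invariant losses. Recent finite-sample work on symmetric location, such as Gupta, Lee and Price (2023) and Compton and Valiant (2025), concerns error bounds rather than domination. We know of no earlier admissibility theorem for general R-estimators in the model (1.1), even for $p=1$.

From the stepwise Bayes method we borrow the use of discrete laws whose masses have very different orders of magnitude. The usual reduction to laws supported by the observed values is not available, however. A symmetric law that charges the observations must also charge their reflections. The reflected samples have new estimates and call for new reflections, and this process need not stay in a finite or even a discrete set.

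Instead, we show that a disagreement between a dominating estimator and the R-estimator at one sample forces a disagreement at another sample of smaller rank dispersion. A category argument allows this descent to be started at a sample from which all its steps lie on a lattice. It then cannot continue indefinitely.

Section 2 defines the estimators and gives the properties of the dispersion that we need. Section 3 contains preliminaries, and Section 4 the main theorem and its proof. The two-sample problem is treated in Section 5. The last section discusses the scope of the results.

## 2. The estimators

Let $\mathcal X=\mathbb R^{n\times p}$. For $x\in\mathcal X$ and $\tau\in\mathbb R^p$, let $x+\tau$ be the matrix obtained by adding $\tau$ to every row. The *Walsh averages* of column $j$ are the numbers $(x_{ij}+x_{hj})/2$, $i\le h$. For each $j$, take scores

$$0\le a_j(1)\le\dots\le a_j(n),\qquad a_j(n)>0. \tag{2.1}$$

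For $b$ not a Walsh average of column $j$, put

$$T_j(b)=\sum_{i=1}^n \operatorname{sgn}(x_{ij}-b)\,a_j\big(R_{ij}^+(b)\big), \tag{2.2}$$

where $R^+_{ij}(b)$ is the rank of $|x_{ij}-b|$ in its column. Equal observations may be ranked in any order. The function $T_j$ is nonincreasing. With $b_j^-=\sup\{b:T_j(b)>0\}$ and $b_j^+=\inf\{b:T_j(b)<0\}$, define $\hat\theta=(\hat\theta_1,\dots,\hat\theta_p)$ by

$$\hat\theta_j(x)=\text{the point of }[b_j^-,b_j^+]\text{ nearest to }\tfrac12\big(\min_i x_{ij}+\max_i x_{ij}\big). \tag{2.3}$$

Sen and Saleh take the midpoint of $[b_j^-,b_j^+]$. The interval is a single point, and the two definitions agree for every sample, if

$$\sum_{k=1}^n s_k\,a_j(k)\ne0\qquad\text{for all } s\in\{-1,1\}^n \text{ and all } j. \tag{2.4}$$

This condition excludes only finitely many hyperplanes in the space of scores. Two examples deserve mention.

*Wilcoxon scores.* For $a_j(k)=k$, every sum in (2.4) has the parity of $n(n+1)/2$. Thus (2.4) holds for $n\equiv1,2\pmod4$, and $\hat\theta_j$ is the median of the Walsh averages. For other $n$, (2.3) selects whichever of the two middle Walsh averages is nearer the midrange.

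*Medians and quasi-medians.* Let $1\le k\le(n+1)/2$. Take the largest $2k-1$ scores equal to one and the others equal to zero, so that (2.4) holds. In terms of the order statistics of the column, the estimator is

$$\tfrac12\big(x_{(k)}+x_{(n+1-k)}\big).$$

Indeed, for $b$ below this value, $x_{(n+1-k)}-b>\max(0,b-x_{(k)})$. At least $k$ of the $2k-1$ deviations largest in absolute value are then positive, so $T_j(b)>0$. The other side is symmetric. Taking $k=\lceil n/2\rceil$ gives the usual sample median, for even as well as odd $n$.

As in Jaeckel (1972), we regard the estimator as the minimizer of a dispersion. Put

$$D_j(x,b)=\max_{\lambda}\sum_{i=1}^n a_j(\lambda(i))\,|x_{ij}-b|, \tag{2.5}$$

where $\lambda$ runs over the permutations of $\{1,\dots,n\}$. The maximum is attained by the ranks. As a function of $b$, $D_j$ is convex and piecewise linear, and tends to infinity with $|b|$. Its corners are at Walsh averages, and elsewhere its slope is $-T_j(b)$.

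**Lemma 2.1.** *Under (2.1), there are a constant $\kappa>0$ and a continuous function $C:\mathcal X\to[0,\infty)$ with the following properties.*

*(a) The estimator $\hat\theta$ is Lipschitz, $\hat\theta(x+\tau)=\hat\theta(x)+\tau$, and $C(x+\tau)=C(x)$. Each $\hat\theta_j(x)$ is a Walsh average of column $j$.*

*(b) $C(x)\ge\kappa\max_{i,j}|x_{ij}-\hat\theta_j(x)|$.*

*(c) Fix $x$ and put $\theta=\hat\theta(x)$. There are real functions $V_1,\dots,V_p$ on $[0,\infty)$ such that, for all $y\in\mathcal X$,*

$$C(y)-C(x)+\kappa|\hat\theta(y)-\theta|\le\sum_{i,j}\big\{V_j(|y_{ij}-\theta_j|)-V_j(|x_{ij}-\theta_j|)\big\}. \tag{2.6}$$

*Proof.* We first reduce to (2.4). Add to $a_j(n)$ a number $\varepsilon>0$ smaller than the absolute value of every nonzero signed sum of the scores. The new scores satisfy (2.4). The dispersion increases by $\varepsilon\max_i|x_{ij}-b|$, whose slope is $-\varepsilon$ below the midrange and $\varepsilon$ above it. No nonzero slope of $D_j$ changes sign, so the new dispersion is minimized exactly at (2.3). We may therefore assume (2.4).

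Let $\kappa$ be the least of the numbers $a_j(n)$ and the absolute values of the sums in (2.4). All slopes of $D_j(x,\cdot)$ have absolute value at least $\kappa$. Its minimizer $\hat\theta_j(x)$ is thus a corner, and

$$D_j(x,b)\ge D_j(x,\hat\theta_j(x))+\kappa|b-\hat\theta_j(x)|. \tag{2.7}$$

Set $C(x)=\sum_jD_j(x,\hat\theta_j(x))$. By (2.7),

$$\kappa|\hat\theta_j(y)-\hat\theta_j(x)|\le2\sup_b|D_j(y,b)-D_j(x,b)|\le 2\sum_k a_j(k)\,\max_i|y_{ij}-x_{ij}|.$$

Assertions (a) and (b), and the continuity of $C$, follow.

For (c), let $A_j(m)$ be the sum of the $m$ largest scores, and let $N_{yj}(r)=\#\{i:|y_{ij}-\theta_j|>r\}$. Then

$$D_j(y,\theta_j)=\int_0^\infty A_j(N_{yj}(r))\,dr. \tag{2.8}$$

The function $A_j$ is concave on $\{0,\dots,n\}$. With $\alpha_j(m)=a_j(\max(n-m,1))$, we have

$$A_j(m')-A_j(m)\le\alpha_j(m)(m'-m).$$

Define $V_j(v)=\int_0^v\alpha_j(N_{xj}(r))\,dr$. Then

$$\begin{aligned}
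D_j(y,\theta_j)-D_j(x,\theta_j)&\le\int_0^\infty\alpha_j(N_{xj}(r))\{N_{yj}(r)-N_{xj}(r)\}\,dr\\
&=\sum_i\big\{V_j(|y_{ij}-\theta_j|)-V_j(|x_{ij}-\theta_j|)\big\}.
\end{aligned}$$

Sum over $j$ and apply (2.7) to $y$. ∎

## 3. Preliminaries on admissibility

An estimator is *admissible over* a class $\mathcal F$ of error laws if no estimator has risk at most as large for all $(\theta,F)\in\mathbb R^p\times\mathcal F$ and strictly smaller for some such pair. Three classes will be used.

- $\mathcal F_0$ consists of the products $H_1\times\dots\times H_p$ of finitely supported laws on $\mathbb R$, each symmetric about zero.
- $\mathcal F_N$ consists of the normal mixtures $H*N_p(0,\sigma^2I)$, with $H\in\mathcal F_0$ and $\sigma>0$.
- $\mathcal F_c$ consists of all diagonally symmetric laws with a continuous distribution function, or equivalently with continuous marginals.

We measure the disagreement of an estimator $\delta$ with $\hat\theta$ by

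$$\varphi(x)=E\min\{1,|\delta(x)-\hat\theta(x)|\}, \tag{3.1}$$

where the expectation is over the randomization of $\delta$, if any.

To handle the three classes together, let $\nu_1,\nu_2,\dots$ be diagonally symmetric laws on $\mathbb R^p$, with all moments finite, such that

$$\int|z|^r\,d\nu_k(z)\to0\quad\text{as }k\to\infty,\qquad\text{for every }r>0. \tag{3.2}$$

Let $Z_k$ be an $n\times p$ matrix with independent rows of law $\nu_k$, and put

$$u(x)=\limsup_{k\to\infty}E\varphi(x+Z_k),\qquad U(x)=\sup_{\tau\in\mathbb R^p}u(x+\tau). \tag{3.3}$$

The function $U$ is translation invariant. We shall need no continuity or measurability of $U$.

A *pattern* $\pi$ assigns to each position $(i,j)$ an index $h_{ij}\in\{1,\dots,n\}$ and a sign $s_{ij}\in\{-1,1\}$. It acts as a linear map from $\mathcal X\times\mathbb R^p$ to $\mathcal X$ by

$$\pi(x,\theta)_{ij}=\theta_j+s_{ij}\,(x_{h_{ij},\,j}-\theta_j). \tag{3.4}$$

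Thus each column is resampled, and some entries are reflected about $\theta_j$. There are finitely many patterns. The identity pattern $\iota$, with $h_{ij}=i$ and $s_{ij}=1$, has $\iota(x,\theta)=x$. Every pattern satisfies

$$\pi(x+\tau,\theta+\tau)=\pi(x,\theta)+\tau. \tag{3.5}$$

Finally, we recall three facts about category in a finite-dimensional affine space $A$. A set is *meagre* if it is a countable union of nowhere dense sets. By Baire's theorem, a nonempty open set is not meagre.

**(B1)** The inverse image of a meagre set under an affine surjection is meagre, since such a map is continuous and open.

**(B2)** If $G\subset\mathbb R^p$ is nonempty and open and $S\times G$ is meagre in $A\times\mathbb R^p$, then $S$ is meagre in $A$. This consequence of the Kuratowski–Ulam theorem holds for arbitrary $S\subset A$ (Oxtoby, 1980, Chapter 15).

**(B3)** For $S\subset A$, let $S^\#$ be the set of points all of whose neighborhoods meet $S$ in a nonmeagre set. Then $S^\#$ is the closure of its interior.

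To verify (B3), note that $S^\#$ is closed and that $S\setminus S^\#$ is meagre, because $A$ has a countable base. If an open set $W$ meets $S^\#$, then $W\cap S$ is nonmeagre, and hence so is $W\cap S^\#$. The closed set $S^\#$ therefore has interior points in $W$.

## 4. Admissibility results

**Theorem 4.1.** *Let $n,p\ge1$. Assume (1.3) and (2.1), and let $\hat\theta$ be defined by (2.3). Suppose that*

$$\rho(\delta;\theta,F)\le\rho(\hat\theta;\theta,F)\qquad\text{for all }\theta\in\mathbb R^p,\ F\in\mathcal F. \tag{4.1}$$

*(i) If $\mathcal F=\mathcal F_0$, then $\varphi(x)=0$ for every $x$.*

*(ii) If $\mathcal F=\mathcal F_N$, then $\varphi(x)=0$ for Lebesgue almost every $x$.*

*(iii) If $\mathcal F=\mathcal F_c$, then $\delta(X)=\hat\theta(X)$ almost surely under every $(\theta,F)$ with $F\in\mathcal F_c$.*

*Consequently $\hat\theta$ is admissible over every class of diagonally symmetric laws containing $\mathcal F_0$, over every class of absolutely continuous diagonally symmetric laws containing $\mathcal F_N$, and over $\mathcal F_c$.*

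The proof rests on three lemmas. In all three, a sequence satisfying (3.2) is fixed, and we assume that

$$\rho(\delta;\theta,H*\nu_k)\le\rho(\hat\theta;\theta,H*\nu_k)\qquad\text{for all }\theta\in\mathbb R^p,\ H\in\mathcal F_0,\ k\ge1. \tag{4.2}$$

The right side is finite, since $\hat\theta$ is Lipschitz and $L$ has polynomial growth.

Let $\Pi(x)$ be the set of patterns $\pi$ for which $y=\pi(x,\hat\theta(x))$ satisfies

$$\hat\theta(y)\ne\hat\theta(x),\qquad C(y)\le C(x)-\kappa|\hat\theta(y)-\hat\theta(x)|. \tag{4.3}$$

The first lemma shows that a disagreement propagates along one of these patterns, and that it still does so when the sample and the center are perturbed separately.

**Lemma 4.2.** *Let $x\in\mathcal X$ and $0<c<1$. There are a number $c'\in(0,1)$ and a neighborhood of $(x,\hat\theta(x))$ such that, for every $(\tilde x,\tilde\theta)$ in that neighborhood,*

$$U(\tilde x)>c\quad\Longrightarrow\quad U(\pi(\tilde x,\tilde\theta))>c'\ \text{ for some }\pi\in\Pi(x). \tag{4.4}$$

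*Proof.* Put $\theta=\hat\theta(x)$ and take the functions $V_j$ of Lemma 2.1(c). Let $\Lambda(\pi)$ be the right side of (2.6) at $y=\pi(x,\theta)$. Divide the patterns into three classes:

$$\begin{aligned}
\Pi_1&=\{\pi:\Lambda(\pi)>0\},\\
\Pi_2&=\{\pi:\Lambda(\pi)\le0,\ \hat\theta(\pi(x,\theta))=\theta\},\\
\Pi_3&=\{\pi:\Lambda(\pi)\le0,\ \hat\theta(\pi(x,\theta))\ne\theta\}.
\end{aligned}$$

We have $\Lambda(\iota)=0$ and $\iota\in\Pi_2$. By (2.6), $\Pi_3\subset\Pi(x)$. Define

$$z_\pi=z_\pi(\tilde x,\tilde\theta)=\hat\theta(\pi(\tilde x,\tilde\theta))-\tilde\theta,\qquad m=\frac c2\inf_{|z|\ge c/4}L(z)>0.$$

*Choice of constants.* Each $z_\pi$ is continuous in $(\tilde x,\tilde\theta)$. On a fixed bounded neighborhood of $(x,\theta)$, all the $|z_\pi|$ are therefore bounded by some $B$. Put $w(\pi)=e^{-\beta\Lambda(\pi)}$, and choose $\beta>0$ so large that, on this neighborhood,

$$\sum_{\pi\in\Pi_1}w(\pi)L(z_\pi)\le m/4. \tag{4.5}$$

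For $\pi\in\Pi_2$, $z_\pi$ vanishes at $(x,\theta)$. Shrink the neighborhood so that on it

$$\sum_{\pi\in\Pi_2}w(\pi)L(z_\pi)\le m/4,\qquad |z_\iota|\le c/8. \tag{4.6}$$

By uniform continuity of $L$ on compact sets, we can choose $r\in(0,1)$ and then $c'\in(0,r)$ so that

$$\Big(1-\frac{c'}r\Big)\inf_{|v|\le2r}L(z+v)\ge L(z)-\frac{m}{4\sum_\pi w(\pi)}\qquad\text{for }|z|\le B. \tag{4.7}$$

Suppose that (4.4) fails at a point $(\tilde x,\tilde\theta)$ of the neighborhood. By (3.5), a common translation of $\tilde x$ and $\tilde\theta$ changes neither the $z_\pi$ nor the values $U(\pi(\tilde x,\tilde\theta))$. After such a translation, writing $y_\pi=\pi(\tilde x,\tilde\theta)$, we have

$$u(\tilde x)>c,\qquad u(y_\pi)\le c'\quad\text{for }\pi\in\Pi_3, \tag{4.8}$$

and all the bounds on the $z_\pi$ remain valid.

*The error law.* For each $h$, let $H_j$ give both points $\pm(\tilde x_{hj}-\tilde\theta_j)$ a mass proportional to $\exp\{-\beta V_j(|x_{hj}-\theta_j|)\}$. Masses at coinciding points are added. Then $H=H_1\times\dots\times H_p$ belongs to $\mathcal F_0$.

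A sample with center $\tilde\theta$ and error law $H*\nu_k$ is distributed as $y_\pi+Z_k$, where $\pi$ is independent of $Z_k$ and has probabilities proportional to $w(\pi)$. Put

$$\ell_k(\pi)=EL\big(\delta(y_\pi+Z_k)-\tilde\theta\big).$$

By (3.2) and the Lipschitz property, $\hat\theta(y_\pi+Z_k)\to\hat\theta(y_\pi)$ in all moments. By (1.3), it follows that $EL(\hat\theta(y_\pi+Z_k)-\tilde\theta)\to L(z_\pi)$. Hence (4.2), (4.5) and (4.6) give

$$\limsup_k\sum_\pi w(\pi)\ell_k(\pi)\le\frac m2+\sum_{\pi\in\Pi_3}w(\pi)L(z_\pi). \tag{4.9}$$

*Lower bounds.* Since $u(\tilde x)>c$, there are infinitely many $k$ for which

$$P\big\{|\delta(\tilde x+Z_k)-\hat\theta(\tilde x+Z_k)|>c/2\big\}\ge c/2.$$

By (4.6), $|\hat\theta(\tilde x+Z_k)-\tilde\theta|\le c/4$ with probability tending to one. On the intersection of these events, $|\delta(\tilde x+Z_k)-\tilde\theta|\ge c/4$. Therefore

$$\limsup_k\ell_k(\iota)\ge m. \tag{4.10}$$

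For $\pi\in\Pi_3$, Markov's inequality and (4.8) show that

$$\liminf_kP\big\{|\delta(y_\pi+Z_k)-\hat\theta(y_\pi)|\le2r\big\}\ge1-c'/r.$$

With (4.7), this yields

$$\liminf_k\sum_{\pi\in\Pi_3}w(\pi)\ell_k(\pi)\ge\sum_{\pi\in\Pi_3}w(\pi)L(z_\pi)-\frac m4. \tag{4.11}$$

We have $w(\iota)=1$ and $\iota\notin\Pi_3$, and all the $\ell_k(\pi)$ are nonnegative. Thus (4.9)–(4.11) imply $3m/4\le m/2$, a contradiction. ∎

Iterating Lemma 4.2 gives no contradiction by itself, because the decrements in (4.3) may be summable. We need the freedom to perturb the starting sample. For this purpose, suppose that $U(x^\circ)>0$ for some $x^\circ$. Let $\mathcal A$ be the collection of affine subspaces $b+M$ of $\mathcal X$ such that

- every entry of $b$ is, up to sign, an entry of $x^\circ$;
- $M$ is spanned by matrices with entries in $\{0,1,-1\}$, and contains every matrix whose rows are all equal.

The collection $\mathcal A$ is finite. It is also closed under patterns:

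$$A\in\mathcal A\quad\Longrightarrow\quad A_\pi:=\pi(A\times\mathbb R^p)\in\mathcal A. \tag{4.12}$$

Indeed, $A_\pi=\pi(b,0)+\pi(M\times\mathbb R^p)$. The map $\pi(\cdot,0)$ only copies entries and changes their signs. The image under $\pi(0,\cdot)$ of a coordinate vector has entries in $\{0,2\}$. Finally, $\pi(M\times\mathbb R^p)$ contains the matrices with equal rows, by (3.5).

For $A\in\mathcal A$ and $0<c<1$, put

$$S(A,c)=\{x\in A:U(x)>c\},\qquad K(A,c)=S(A,c)^\#,$$

where the operation $\#$ is taken relative to $A$. Both sets are translation invariant. Let $\mathcal K$ be the union of all the sets $K(A,c)$. The translates of $x^\circ$ form a member of $\mathcal A$ on which $U$ is a positive constant, so $\mathcal K$ is nonempty.

**Lemma 4.3.** *For every $x\in\mathcal K$ there is a $\pi\in\Pi(x)$ with $\pi(x,\hat\theta(x))\in\mathcal K$.*

*Proof.* Let $x\in K(A,c)$ and $\theta=\hat\theta(x)$, and take $c'$ from Lemma 4.2. Suppose the assertion fails. Then, for each $\pi\in\Pi(x)$, the point $\pi(x,\theta)$ has a relatively open neighborhood $O_\pi$ in $A_\pi$ such that $O_\pi\cap S(A_\pi,c')$ is meagre in $A_\pi$.

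Choose an open neighborhood $W\times G$ of $(x,\theta)$ in $A\times\mathbb R^p$ on which (4.4) holds, and which each $\pi\in\Pi(x)$ maps into $O_\pi$. Regarding $\pi$ as a map from $A\times\mathbb R^p$ onto $A_\pi$, we have

$$\big(W\cap S(A,c)\big)\times G\ \subset\ \bigcup_{\pi\in\Pi(x)}\pi^{-1}\big(O_\pi\cap S(A_\pi,c')\big).$$

The right side is meagre by (B1). By (B2), $W\cap S(A,c)$ is meagre in $A$. This contradicts $x\in K(A,c)$. ∎

**Lemma 4.4.** *Under (4.2), $E\varphi(x+Z_k)\to0$ for every $x\in\mathcal X$.*

*Proof.* Otherwise $U(x^\circ)>0$ for some $x^\circ$, and we have the nonempty set $\mathcal K$ constructed above. Put $C_*=\inf_{\mathcal K}C$.

*Choice of the starting sample.* By (B3) and the continuity of $C$, there is a sequence of samples along which $C\to C_*$, each lying in the relative interior of some $K(A,c)$. Since $\mathcal A$ is finite, we may take the same $A=b+M$ for all of them, although $c$ may vary. Translate each sample so that its estimate is zero. The sequence is then bounded, by Lemma 2.1(b). A subsequence converges to some $x^*\in A$ with

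$$\hat\theta(x^*)=0,\qquad C(x^*)=C_*.$$

Let $\mathcal R$ be the finite set of numbers $\pm x^*_{ij}$. Choose $\eta>0$ so that

$$r,r'\in\mathcal R,\quad |r+r'|\le6\eta\quad\Longrightarrow\quad r+r'=0. \tag{4.13}$$

Every neighborhood of $x^*$ contains a nonempty relatively open subset of $A$ that lies in $\mathcal K$. Since $M$ is spanned by integer matrices, the points of $A$ that differ from $x^*$ by a rational matrix are dense in $A$. Hence there are $x^{(0)}\in\mathcal K$ and a positive integer $N$ such that, for all $i,j$,

$$\begin{gathered}
x^{(0)}_{ij}-x^*_{ij}\in N^{-1}\mathbb Z,\qquad |x^{(0)}_{ij}-x^*_{ij}|\le\eta,\\
|\hat\theta(x^{(0)})|\le\eta,\qquad C(x^{(0)})\le C_*+\kappa\eta.
\end{gathered} \tag{4.14}$$

*The descent.* Lemma 4.3 gives an infinite sequence in $\mathcal K$,

$$x^{(l+1)}=\pi_l(x^{(l)},t_l),\qquad t_l=\hat\theta(x^{(l)}),\qquad \pi_l\in\Pi(x^{(l)}).$$

By (4.3), (4.14) and the bound $C(x^{(l)})\ge C_*$,

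$$t_{l+1}\ne t_l\ \text{ for all } l,\qquad\sum_{l=0}^\infty|t_{l+1}-t_l|\le\eta. \tag{4.15}$$

Put $\eta_l=2\eta+\sum_{k<l}|t_{k+1}-t_k|$, so that $\eta_l\le3\eta$. We claim that every entry of $x^{(l)}$ has a representation

$$x^{(l)}_{ij}=r+\xi,\qquad r\in\mathcal R,\quad\xi\in N^{-1}\mathbb Z,\quad|\xi-t_{lj}|\le\eta_l, \tag{4.16}$$

and that

$$2t_{lj}\in N^{-1}\mathbb Z\qquad\text{for all } j. \tag{4.17}$$

For $l=0$, (4.16) follows from (4.14). Assume (4.16) for some $l$. Since $t_{lj}$ is a Walsh average, two entries of column $j$, possibly the same one, satisfy $2t_{lj}=(r+\xi)+(r'+\xi')$. Then

$$|r+r'|\le|\xi-t_{lj}|+|\xi'-t_{lj}|\le6\eta.$$

By (4.13), $r+r'=0$, which proves (4.17) for this $l$.

Each entry in column $j$ of $x^{(l+1)}$ is either an entry $r+\xi$ of the same column of $x^{(l)}$, or its reflection $(-r)+(2t_{lj}-\xi)$. Here $-r\in\mathcal R$. The number $2t_{lj}-\xi$ lies in $N^{-1}\mathbb Z$ and is at the same distance from $t_{lj}$ as $\xi$. Replacing $t_{lj}$ by $t_{l+1,j}$ increases this distance by at most $|t_{l+1}-t_l|$. This proves (4.16) for $l+1$ and completes the induction.

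By (4.17), every nonzero difference $t_{l+1}-t_l$ has norm at least $1/(2N)$. This contradicts (4.15). ∎

*Proof of Theorem 4.1.* For (i), apply Lemma 4.4 with every $\nu_k$ equal to the point mass at zero.

For (ii), take $\nu_k=N_p(0,k^{-2}I)$. Since $\varphi$ is bounded and measurable, $E\varphi(x+Z_k)\to\varphi(x)$ at every Lebesgue point of $\varphi$. Lemma 4.4 gives $\varphi=0$ almost everywhere.

For (iii), fix $\theta$ and $F\in\mathcal F_c$, and let $P$ be the law of one row of $X$. Let $B_k(v)$ be the half-open dyadic cube of side $2^{-k}$ containing $v\in\mathbb R^p$. For $P^n$-almost every $x$, all the cubes $B_k(x_i)$ have positive probability and, by martingale convergence,

$$E\{\varphi(X)\mid X_i\in B_k(x_i),\ i=1,\dots,n\}\to\varphi(x). \tag{4.18}$$

Fix such an $x$. Let $\mu_{ki}$ be the conditional law of $X_i-x_i$ given $X_i\in B_k(x_i)$. Let $\nu_k$ be the equally weighted mixture of $\mu_{k1},\dots,\mu_{kn}$ and their $n$ reflections about zero.

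The law $\nu_k$ is diagonally symmetric, has continuous marginals, and is supported in $[-2^{-k},2^{-k}]^p$. Thus (3.2) holds. Also $H*\nu_k\in\mathcal F_c$ for every $H\in\mathcal F_0$, so (4.2) holds. Since $\nu_k\ge\mu_{ki}/(2n)$ for each $i$, the quantity $E\varphi(x+Z_k)$ is at least $(2n)^{-n}$ times the left side of (4.18). Lemma 4.4 now gives $\varphi(x)=0$.

In each model named in the last sentence of the theorem, an estimator satisfying (4.1) therefore equals $\hat\theta$ almost surely under every member of the model. It cannot have strictly smaller risk anywhere. ∎

## 5. The two-sample problem

Let $g_1,\dots,g_n\in\{0,1\}$ be known labels, with $n_1=\sum_i g_i$ and $0<n_1<n$. Suppose that

$$X_i=g_i\theta+e_i, \tag{5.1}$$

where the $e_i$ are independent with a common law $F$ on $\mathbb R^p$. No symmetry is assumed. Take scores $a_j(1)\le\dots\le a_j(n)$ such that

$$\sum_{k=1}^na_j(k)=0,\qquad\sum_{k\in J}a_j(k)\ne0\quad\text{for every set } J \text{ of } n_1 \text{ indices}. \tag{5.2}$$

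Let $\hat\theta_j(x)$ minimize Jaeckel's dispersion

$$D_j(x,b)=\max_\lambda\sum_i a_j(\lambda(i))\,(x_{ij}-g_ib).$$

For centered Wilcoxon scores, (5.2) holds when both sample sizes are odd. The estimator is then the two-sample Hodges–Lehmann estimator, the median of the differences between the two samples.

**Theorem 5.1.** *Assume (1.3), (5.1) and (5.2). For every $p\ge1$, the conclusions of Theorem 4.1 hold for this estimator, with the symmetry requirement removed from all classes of error laws.*

*Proof.* We give the changes in each step of the preceding argument.

*Lemma 2.1.* A translation now adds $\mu+g_i\tau$ to row $i$ and $\tau$ to the parameter, where $\mu,\tau\in\mathbb R^p$. The function $D_j(x,\cdot)$ is convex and piecewise linear. Each slope is minus a sum of $n_1$ scores, and so is nonzero. The slope is negative at $-\infty$ and positive at $+\infty$. The minimizer is therefore unique and is a corner:

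$$\hat\theta_j(x)=x_{ij}-x_{hj}\quad\text{for some }i,h\text{ with }g_i=1,\ g_h=0. \tag{5.3}$$

This replaces the Walsh average property. Inequality (2.7), the definition of $C$ and the rest of (a) carry over.

In (2.8), use the residuals $y_{ij}-g_i\theta_j$ in place of the absolute deviations, and integrate over the whole line. The formula remains valid because $A_j(0)=A_j(n)=0$. Since $A_j(m)>0$ for $0<m<n$, $C(x)$ is at least a positive constant times the range of the fitted residuals in each column. This replaces (b). The proof of (c) is unchanged, with $V_j$ defined on $\mathbb R$ by the same integral and evaluated at residuals.

*Lemmas 4.2 and 4.3.* Patterns now have no signs, and act by

$$\pi(x,\theta)_{ij}=x_{h_{ij},\,j}+(g_i-g_{h_{ij}})\theta_j.$$

They commute with the new translations, as in (3.5). Define $U$ as the supremum of $u$ over these translations. In Lemma 4.2, let $H_j$ give $\tilde x_{hj}-g_h\tilde\theta_j$ a mass proportional to $\exp\{-\beta V_j(x_{hj}-g_h\theta_j)\}$. The sample is again distributed as $y_\pi+Z_k$ with weights $w(\pi)$, and (4.5)–(4.11) hold as written.

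In the definition of $\mathcal A$, require $M$ to contain all the new translations. These are spanned by matrices with entries in $\{0,1\}$. Since $g_i-g_h\in\{0,1,-1\}$, (4.12) holds, and so does Lemma 4.3.

*Lemma 4.4.* Translate each member of the minimizing sequence so that both its estimate and its first row are zero. The range bound makes the sequence bounded, and (4.13)–(4.15) follow. In (4.16), replace the last condition by $|\xi-g_it_{lj}|\le\eta_l$. By (5.3),

$$t_{lj}=(r+\xi)-(r'+\xi'),\qquad|\xi-t_{lj}|\le3\eta,\quad|\xi'|\le3\eta.$$

Thus $|r-r'|\le6\eta$, so $r=r'$ and $t_{lj}\in N^{-1}\mathbb Z$. Moving an entry from row $h$ to row $i$ replaces $\xi$ by $\xi+(g_i-g_h)t_{lj}$. This number lies in $N^{-1}\mathbb Z$, and its distance from $g_it_{lj}$ is $|\xi-g_ht_{lj}|$. The induction proceeds and again contradicts (4.15).

The deduction of Theorem 4.1 from Lemma 4.4 is unchanged, with $P^n$ replaced by the product of the laws of the rows. ∎

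## 6. Some general comments

Theorem 4.1(ii) has a direct practical reading. Any estimator that differs from (2.3) on a set of positive Lebesgue measure has strictly larger risk at some $\theta$ and some $F\in\mathcal F_N$. These error laws have independent coordinates, smooth positive densities, all moments and finite Fisher information, and they satisfy the conditions that Sen and Saleh impose on $F$. The conclusion applies to shrinkage and preliminary test rules, whatever their tuning constants. It applies equally to adaptive estimators such as those of Beran (1974) and Stone (1975).

There is no conflict with the asymptotic improvements established for such rules. Those results fix $F$ and let $n$ increase, whereas the unfavorable law here depends on $n$ and on the competitor.

The theorem is qualitative, and gives no lower bound on a competitor's excess risk. The unfavorable laws may also have many modes, so we make no claim for models restricted to unimodal or log-concave errors.

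One case of the original definition remains open: the midpoint of $[b_j^-,b_j^+]$ when (2.4) fails. The even-sample median is covered, because Section 2 represents it by other scores. The midpoint version of the Hodges–Lehmann estimator for $n\equiv0,3\pmod4$ is not. That estimator need not be a Walsh average, and reflection about it need not preserve the lattice in (4.16). The midpoint convention can also change the nature of the estimator: for $n=4$ and scores $(0,1,2,3)$, it gives the sample mean.
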